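\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{excont}{Example \ref{ex:run} (Continued)}
\newcommand{\plo}{\underline{p}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Price Cycles Lower Total Driver Payoff\\ at Every Market Density under Regular Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridesharing drivers who log off together to trigger a surge can sustain price cycles in equilibrium. Yu, Ma and Wierman proved that such cycles pay drivers less in total than the optimal steady state, provided that rider values are regular and the market is sufficiently dense. Working in their model, we remove the density assumption. For regular values and under two nondegeneracy conditions, we also find the exact supremum of the average driver payoff over equilibrium cycles. Regularity is necessary: every irregular distribution of nonnegative values, with Lipschitz CDF and interval support, admits a market in which an equilibrium cycle benefits all drivers. Finally, in regular and sufficiently dense markets, we show that every driver loses in expectation, whenever she arrives.
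\end{abstract}

\section{Introduction}

Surge pricing lets a ridesharing platform keep enough idle drivers on the road for pick-ups to be short \citep{castillo,yan}. Since the price responds to the number of drivers who are online, drivers can also move it. At Reagan National Airport, for instance, groups of drivers were reported to switch off their apps together and to switch them back on once fares had climbed \citep{sweeney}. Price data from several other cities show similar patterns \citep{schroder}.

\citet{ymw}, henceforth YMW, modeled the resulting \emph{price cycles} and showed that they can be \emph{stable}, meaning that no driver gains by deviating. Their main conclusion is that this coordination can be self-defeating. Under two assumptions, every stable cycle pays drivers less in total than the socially optimal steady state (SOSS). The first assumption is that the distribution $F$ of rider values is \emph{regular}, i.e., $1/(1-F)$ is convex. The second is that the market is dense enough for pick-up costs to be small.

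The second assumption excludes the markets where a cycle looks most promising. Drivers accumulate while they are offline, so trips are served from a larger pool and pick-ups become shorter. When pick-ups are costly, this saving might seem able to pay for the extra waiting. Moreover, a lower total leaves open whether drivers who arrive near the peak of a cycle come out ahead. This leads to the following questions.
\begin{enumerate}[label=(\roman*)]\itshape
\item Can price cycles raise the total driver payoff in sparse markets?
\item How much does the best stable cycle pay?
\item Is regularity needed?
\item Can a driver gain by arriving at the right time?
\end{enumerate}

\subsection{Contributions}

\paragraph{The Model}
We use the continuous time, non-atomic model of YMW. The price may rise at rate at most $\ell_+$ and fall at rate at most $\ell_-$. In a cycle, drivers are online for a fraction $1/\kappa$ of the time, where $\kappa=1+\ell_-/\ell_+$. Let $v^*$ be the cost of a trip to a rider at which demand equals the arrival rate of drivers, and let $v_\kappa<v^*$ be the cost at which demand is $\kappa$ times as large.

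\paragraph{Main Results}
If $F$ is regular, every price cycle lowers the average payoff per driver by more than $v^*-v_\kappa$, at any density (Theorem~\ref{thm:main}). We give an explicit upper bound $u_\kappa$ on this payoff. The bound is the exact supremum over stable cycles whenever riders arrive more than $\kappa$ times as fast as drivers and an associated price $p_\kappa$ is positive.

Conversely, for every irregular distribution of nonnegative values that meets our standing assumptions, there are a market and a stable cycle in which all drivers gain (Theorem~\ref{thm:converse}). Within this class, regularity is thus necessary and sufficient for stable cycles to harm drivers in all markets.

We then consider individual drivers. If $F$ is regular, a driver in a stable cycle expects less than $v_\kappa$, regardless of her arrival time (Theorem~\ref{thm:each}). In sufficiently dense markets, therefore, every driver prefers the SOSS. An example shows that this stronger conclusion can fail in sparse markets.

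Two further results support these. We replace the sufficient conditions for stability in YMW by one necessary and sufficient inequality (Theorem~\ref{thm:stable}). We also show that, for regular $F$, no price path and no pattern of logging off gives drivers a higher long-run payoff rate than the SOSS (Theorem~\ref{thm:general}).

\subsection{Related Work}

The closest result is Theorem~4.3 of YMW, which we restate in Section~\ref{sec:total}. To our knowledge it has not been strengthened since. The model, the convexity condition and the differential equation for continuation payoffs are theirs. So is the threshold $v_\kappa$, which they use to set price floors. Their proof also contains the bound on riders' average cost that forms the first step of our proof of Theorem~\ref{thm:main}.

Collective withholding of supply has been studied in other models. \citet{schroder} combine a game among drivers with price data. \citet{tripathy} and \citet{bai} analyze when providers collude and how this affects the platform, and \citet{sigg} study delivery workers who jointly decline orders. \citet{freund} obtain supply cycles from the pricing rule alone, while \citet{garg} and \citet{ma} design prices that align the incentives of individual drivers.

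Several of our tools are classical. Convexity of $1/(1-F)$ is the regularity condition of \citet{myerson}, and is equivalent to concavity of revenue in quantity \citep{bulow,ewerhart}. That concave revenue favors a constant price is familiar from \citet{gallego}. Our treatment of pick-up times is a fluid version of the level-crossing argument from queueing theory \citep{brill}. The proof of Theorem~\ref{thm:general} uses a storage function, as in the study of optimal steady-state operation in control \citep{angeli}.

\section{Model \& Preliminaries}\label{sec:model}

Drivers and riders arrive in one region at rates $0<\lambda_d<\lambda_r$. At time $t$ the price is $p(t)$, and $N(t)$ drivers are waiting, of whom $n(t)\le N(t)$ are online. A pick-up takes time $\eta(n)=\tau n^{-\alpha}$, where $\tau,\alpha>0$. Drivers stay until they are dispatched, and incur a cost $c_d>0$ per unit of time spent waiting (online or offline) or picking up. Riders incur a cost $c_r\ge0$ per unit of pick-up time. We write $c\triangleq c_r+c_d$.

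A rider requests a trip if her value $V\sim F$ is at least the \emph{effective cost} $x\triangleq p+c_r\eta(n)$. Throughout, $F$ is locally Lipschitz and strictly increasing on its support, which is an interval. Let $\bar F\triangleq1-F$ and $D(x)\triangleq\lambda_r\bar F(x)$. We interpret $D^{-1}(\lambda_r)$ as the left end of the support. We call $F$ \emph{regular} if $1/\bar F$ is convex on $\{\bar F>0\}$. Regularity enters only through the following standard fact.

\begin{lemma}\label{lem:support}
If $F$ is regular and $0<D(v)<\lambda_r$, there is $\phi<v$ such that
\begin{equation}\label{eq:support}
D(x)(x-\phi)\le D(v)(v-\phi)\qquad\text{for all }x\in\mathbb R.
\end{equation}
\end{lemma}

\begin{proof}
The function $1/D$ has a subgradient $s>0$ at $v$. With $\phi=v-1/(sD(v))$, the subgradient inequality reads $1/D(x)\ge s(x-\phi)$. This is \eqref{eq:support} when $D(x)>0$, and the case $D(x)=0$ is trivial.
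\end{proof}

\subsection{System Dynamics and Steady States}

Trips are dispatched at rate $q=D(x)$ when $n>0$, and at rate $q=0$ when $n=0$. Thus
\begin{equation}\label{eq:dyn}
\dot N=\lambda_d-q .
\end{equation}
In a steady state with all drivers online, the effective cost is $v^*\triangleq D^{-1}(\lambda_d)$, and the total cost of time per trip is
\[
K(n)\triangleq c\,\eta(n)+c_dn/\lambda_d .
\]
The function $K$ is strictly convex. The SOSS $(p^*,n^*)$ minimizes it (YMW, Proposition~2.2), so that
\[
n^*=(\alpha\tau\lambda_dc/c_d)^{1/(1+\alpha)},\qquad p^*=v^*-c_r\eta(n^*),\qquad K(n^*)=(1+\alpha)\,c\,\eta(n^*).
\]
We assume $p^*>0$. A driver's payoff at the SOSS is
\[
u^*\triangleq p^*-c_d\eta(n^*)-c_dn^*/\lambda_d=v^*-K(n^*).
\]
Since $K'(n^*)=0$, we also have
\begin{equation}\label{eq:slope}
\lambda_d|\eta'(n)|\le c_d/c\le1\qquad\text{for all }n\ge n^*.
\end{equation}

\subsection{Platform Pricing}

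The platform steers toward the SOSS using a switching curve $n=\nu(p)$. The curve satisfies $\nu(p^*)=n^*$ and, as long as $\nu>0$,
\begin{equation}\label{eq:nu}
\nu'(p)=\begin{cases}
\big(\lambda_d-D(\xi(p))\big)/\ell_+ & \text{if }p<p^*,\\
\big(D(\xi(p))-\lambda_d\big)/\ell_- & \text{if }p>p^*,
\end{cases}
\qquad \xi(p)\triangleq p+c_r\eta(\nu(p)).
\end{equation}
Its two branches are the curves $C_+$ and $C_-$ of YMW. The price falls at rate $\ell_-$ when $(p,n)$ is above the curve and rises at rate $\ell_+$ when it is below. On the curve, the state follows it to the SOSS.

We use \eqref{eq:nu} to define $\nu$ for all $p<p^*$, including negative $p$. On this branch,
\[
\xi'=1+c_r|\eta'(\nu)|\,(D(\xi)-\lambda_d)/\ell_+ .
\]
Since $\xi(p^*)=v^*$ and $\xi'=1$ wherever $\xi=v^*$, we have $\xi<v^*$ for $p<p^*$. Consequently
\begin{equation}\label{eq:mono}
\nu'(p)<0,\qquad \nu(p)>n^*,\qquad \xi'(p)\ge1\qquad\text{for all }p<p^*.
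\end{equation}

\begin{example}\label{ex:run}
We follow two markets from YMW. In both, $\lambda_d=1$, $\lambda_r=5$, $\alpha=1/2$, $\tau=3\sqrt3/4$, $c_d=0.03$ and $\ell_+=\ell_-=0.1$. In the \emph{uniform market}, $c_r=0$ and $V$ is uniform on $[0,1]$, which gives $n^*=0.75$ and $u^*=0.7325$. In the \emph{exponential market}, $c_r=0.5$ and $V$ is exponential with rate $2.5$, which gives $n^*\approx5.09$ and $u^*\approx0.186$.
\end{example}

\section{Stable Price Cycles}\label{sec:cycles}

Under a threshold strategy, all drivers log off when the price has fallen to $\plo$ and return when it has risen to $\bar p$.

\begin{definition}[Price cycle]
A price cycle with thresholds $0<\plo<\bar p$ is a trajectory of period $T=t_2-t_0$ that obeys \eqref{eq:dyn} and the pricing policy, and has two phases. In the \emph{offline phase} $[t_0,t_1)$, $n=0$ and the price rises from $\plo$ to $\bar p$ at rate $\ell_+$. In the \emph{online phase} $[t_1,t_2)$, $n=N>0$ and the price falls back at rate $\ell_-$. The cycle is \emph{stable} if there is no time from which a single driver can raise her expected payoff by changing when she is online.
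\end{definition}

Values at $t_2$ are understood as left limits. With $\kappa\triangleq1+\ell_-/\ell_+$, we have $T=\kappa(t_2-t_1)$. Periodicity of $N$ then gives the market clearing condition
\begin{equation}\label{eq:clear}
\int_{t_1}^{t_2}q\dd t=\lambda_dT=\kappa\lambda_d(t_2-t_1).
\end{equation}
Cycles can therefore exist only if $\kappa\lambda_d$ is in the range of $D$. We assume this from now on and set $v_\kappa\triangleq D^{-1}(\kappa\lambda_d)$. In the boundary case $\kappa\lambda_d=\lambda_r$, condition \eqref{eq:clear} forces $q=\lambda_r$, and hence $p\le x\le v_\kappa$, throughout the online phase.

When $c_r>0$, demand need not grow as the price falls, because pick-ups may be getting longer. The next lemma provides a substitute for monotonicity. Parts (a) and (c) are essentially in the proof of Theorem~4.3 of YMW.

\begin{lemma}\label{lem:shape}
Every price cycle has the following properties.
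\begin{enumerate}[label=(\alph*)]
\item $N(t)\ge n^*$ for all $t$.
\item Let $0\le\theta\le\ell_-/c_d$. Once $q\ge(1+\theta)\lambda_d$, this remains true for the rest of the online phase.
\item $q(t_2)\ge\lambda_d$, and $N(t)\ge N(t_2)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose $\dot N(t)<0$. Then drivers are online and $x(t)<v^*$. If $p(t)\ge p^*$, this gives $c_r\eta(N(t))<c_r\eta(n^*)$, so $N(t)>n^*$. If $p(t)<p^*$, then $N(t)\ge\nu(p(t))>n^*$ because the price is falling. So $N$ decreases only at levels above $n^*$. As $N$ is periodic and not constant, its minimum is at least $n^*$.

(b) Whenever $q\le(1+\theta)\lambda_d$ in the online phase, (a) and \eqref{eq:slope} give
\[
\dot x=-\ell_-+c_r|\eta'(N)|(q-\lambda_d)\le-\ell_-+c_d\theta\le0 .
\]
Hence $q=D(x)$ cannot decrease while it is at or below this level.

(c) By \eqref{eq:clear}, $q$ exceeds $\lambda_d$ at some time. By (b) with $\theta=0$, we get $q(t_2)\ge\lambda_d$, and on $[t_0,t_2]$ the function $N$ first increases and is then nonincreasing.
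\end{proof}

An online driver is dispatched at rate $\rho\triangleq q/N$, and then receives the net payoff $y\triangleq p-c_d\eta(N)$. In the offline phase $\rho=0$. As in YMW, a driver who logs on alone gains nothing, since her pick-up time would be infinite. The continuation payoff of a driver who follows the threshold strategy is
\[
u(t)\triangleq\int_t^\infty e^{-\int_t^s\rho}\,\big(\rho(s)y(s)-c_d\big)\dd s .
\]
This is also the expected payoff of a driver who arrives at time $t$. It is continuous and $T$-periodic, and within each phase
\begin{equation}\label{eq:u}
\dot u=c_d-\rho g,\qquad\text{where }g\triangleq y-u .
\end{equation}
Let $S(t)\triangleq\exp(-\int_{t_1}^t\rho)$.

\begin{theorem}\label{thm:stable}
For any price cycle, the following are equivalent: (i) the cycle is stable; (ii) $g\ge0$ on $[t_1,t_2]$; (iii)
\begin{equation}\label{eq:test}
\int_{t_1}^{t_2}S(t)\Big(\rho(t)\big(y(t)-y(t_2)\big)-c_d\Big)\dd t\le c_d(t_1-t_0).
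\end{equation}
In particular, the cycle is stable if
\begin{equation}\label{eq:short}
\lambda_r(\bar p-\plo+c_dT)\le c_dn^* .
\end{equation}
\end{theorem}

Theorem~4.2 of YMW derives stability from two conditions on the online phase, namely $\dot y<c_d$ and $\max\,(y-c_d/\rho)<y(t_2)+c_d(t_1-t_0)$. The first turns out to hold in every cycle. The second implies \eqref{eq:test}, because $\int_{t_1}^{t_2}S\rho<1$. We prove Theorem~\ref{thm:stable} in Appendix~\ref{app:stable}.

\section{Total Driver Payoff}\label{sec:total}

In each period $\lambda_dT$ drivers arrive, so the average payoff per driver is
\[
\bar u\triangleq\frac1{\lambda_dT}\int_{t_0}^{t_2}(qy-c_dN)\dd t .
\]
Theorem~4.3 of YMW states that $\bar u<u^*$ in every stable cycle, provided that $F$ is regular and
\begin{equation}\label{eq:dense}
\kappa>\frac{\bar F(p^*-c_d\eta(n^*))}{\bar F(p^*+c_r\eta(n^*))},
\qquad\text{or equivalently}\qquad v^*-v_\kappa>c\,\eta(n^*).
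\end{equation}

To state our result, consider the point of the switching curve at which demand is $\kappa\lambda_d$. By \eqref{eq:mono}, there is a unique $p_\kappa<p^*$ with $\xi(p_\kappa)=v_\kappa$. Define
\[
n_\kappa\triangleq\nu(p_\kappa),\qquad
u_\kappa\triangleq v_\kappa-K(n_\kappa)=p_\kappa-c_d\eta(n_\kappa)-c_dn_\kappa/\lambda_d .
\]

\begin{theorem}\label{thm:main}
Assume that $F$ is regular.
\begin{enumerate}[label=(\alph*)]
\item Every price cycle, stable or not, satisfies
\[
\bar u<u_\kappa<u^*-(v^*-v_\kappa)<u^* .
\]
\item If $\kappa\lambda_d<\lambda_r$ and $p_\kappa>0$, then stable cycles exist, and the supremum of $\bar u$ over them equals $u_\kappa$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:dense} is unnecessary, and the guaranteed loss $v^*-v_\kappa$ does not depend on $\tau$, $\alpha$, $c_r$ or $c_d$. For exponential values with mean $\mu$, it equals $\mu\ln\kappa$. If $p_\kappa\le0$, so that (b) does not apply, then (a) shows that every cycle has a negative average payoff.

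Integrating \eqref{eq:nu} and using $\xi'\ge1$ gives
\begin{equation}\label{eq:gap}
0<n_\kappa-n^*=\frac1{\ell_+}\int_{p_\kappa}^{p^*}\big(D(\xi(p))-\lambda_d\big)\dd p\le\frac{(\kappa-1)\lambda_d(v^*-v_\kappa)}{\ell_+}.
\end{equation}
When $c_r=0$ we have $\xi(p)=p$, so the integral is explicit. By \eqref{eq:gap}, the smallest loss $u^*-u_\kappa$ tends to $v^*-v_\kappa$ as $\ell_+\to\infty$ with $\kappa$ fixed.

\begin{excont}
In the uniform market, $v_\kappa=0.6$ and $n_\kappa=1.75$. The supremum of $\bar u$ over stable cycles is $u_\kappa\approx0.518$, about $29\%$ below $u^*$. In the exponential market, the ratio in \eqref{eq:dense} is about $2.14$ while $\kappa=2$, so the earlier theorem does not apply. Theorem~\ref{thm:main} shows that every cycle costs drivers more than $(\ln2)/2.5\approx0.277$ on average, which exceeds their entire payoff at the SOSS.
\end{excont}

The proof rests on one observation. The pool of drivers must climb through every level that it later descends through, so dispatches see the same distribution of $N$ as arrivals do. Bunching trips in time therefore saves no pick-up time beyond what steady pools of the same sizes would save. Write $\avg{\cdot}$ for the time average over a period, and let $\bar x\triangleq\frac1{\lambda_dT}\int_{t_1}^{t_2}qx\dd t$ be the average effective cost per trip.

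\begin{lemma}\label{lem:identity}
For any $F$, every price cycle satisfies
\begin{equation}\label{eq:identity}
\avg{q\,\eta(N)}=\lambda_d\avg{\eta(N)}
\qquad\text{and}\qquad
\bar u=\bar x-\avg{K(N)}=\avg u .
\end{equation}
If the cycle is stable, then also $|u(t)-\bar u|\le c_dT/2$ for all $t$.
\end{lemma}

\begin{proof}
Since $N$ is positive and periodic, $(\lambda_d-q)\eta(N)=\eta(N)\dot N$ integrates to zero over a period. This is the first identity. Substituting $y=x-c\,\eta(N)$ in the definition of $\bar u$ then gives $\bar u=\bar x-\avg{K(N)}$. By \eqref{eq:dyn} and \eqref{eq:u}, the derivative of $Nu$ is $\lambda_du+c_dN-qy$. Integrating over a period gives $\bar u=\avg u$.

In a stable cycle, $\dot u\le c_d$ by Theorem~\ref{thm:stable}. Hence $u(t+s)-c_ds\le u(t)\le u(t-s)+c_ds$ for $s\ge0$. Averaging over $s\in[0,T]$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
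(a) We first show that $\bar x\le v_\kappa$. This is immediate if $\kappa\lambda_d=\lambda_r$. Otherwise, Lemma~\ref{lem:support} at $v_\kappa$ and \eqref{eq:clear} give
\[
\lambda_dT(\bar x-\phi)=\int_{t_1}^{t_2}D(x)(x-\phi)\dd t\le(t_2-t_1)\,\kappa\lambda_d(v_\kappa-\phi)=\lambda_dT(v_\kappa-\phi).
\]

Next we show that $\avg N>n_\kappa$. Suppose $\plo\le p_\kappa$. The price is falling just before $t_2$, so $N(t_2)\ge\nu(\plo)\ge n_\kappa$. The claim follows from Lemma~\ref{lem:shape}(c), since $N$ is not constant. Suppose instead that $\plo>p_\kappa$. The first identity in \eqref{eq:identity} and the convexity of $\eta$ yield
\[
p_\kappa+c_r\eta(n_\kappa)=v_\kappa\ge\bar x>p_\kappa+c_r\avg{\eta(N)}\ge p_\kappa+c_r\eta(\avg N).
\]
This forces $c_r>0$ and $\avg N>n_\kappa$.

The function $K$ is convex and is strictly increasing on $[n^*,\infty)$. Therefore
\[
\bar u=\bar x-\avg{K(N)}\le v_\kappa-K(\avg N)<v_\kappa-K(n_\kappa)<v_\kappa-K(n^*)=u^*-(v^*-v_\kappa).
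\]

(b) We construct short cycles near $(p_\kappa,n_\kappa)$. Take $m>n_\kappa$ so close to $n_\kappa$ that $p_m\triangleq v_\kappa-c_r\eta(m)$ lies in $[p_\kappa,p^*)$. Then $m>\nu(p_m)$. Let $B$ be a small open neighborhood of $(p_m,m)$ inside $\{0<p<p^*,\ n>\nu(p)\}$. Choose $p'<p_m<p''$ with $[p',p'']\times\{m\}\subset B$.

For $\plo\in[p',p'']$ and $\bar p=\plo+\Delta$, run the two phases starting from $N(t_0)=m$. Since $|\dot N|\le\lambda_r$, the pair $(p,N)$ stays in $B$ for small $\Delta$, so both phases agree with the pricing policy. The mean of $q$ over the online phase is continuous in $\plo$, and converges to $D(\plo+c_r\eta(m))$ as $\Delta\to0$. This limit is above $\kappa\lambda_d$ at $p'$ and below it at $p''$. Hence, for each small $\Delta$, some $\plo$ satisfies \eqref{eq:clear} and gives a price cycle.

For small $\Delta$ this cycle satisfies \eqref{eq:short}, so it is stable. By \eqref{eq:identity}, shrinking $B$ brings $\bar u$ arbitrarily close to $v_\kappa-K(m)$. Letting $m\downarrow n_\kappa$ completes the proof.
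\end{proof}

Regularity is the only hypothesis left in Theorem~\ref{thm:main}(a). For nonnegative values, it cannot be replaced by any weaker condition on $F$ alone.

\begin{theorem}\label{thm:converse}
Suppose that $V\ge0$ and that $F$ satisfies the assumptions of Section~\ref{sec:model} but is not regular. Let $c_r=0$, and fix any $\lambda_r,c_d,\tau,\alpha>0$. Then there are $\lambda_d$, $\ell_+$, $\ell_-$ and a stable price cycle with $u(t)>u^*$ for all $t$. In particular, $\bar u>u^*$.
\end{theorem}

The cycle moves quickly through a range of prices over which revenue is not concave, and the ratio $\ell_-/\ell_+$ may be small. The proof is in Appendix~\ref{app:converse}.

\section{Individual Driver Payoffs}\label{sec:each}

The peak price of a cycle may exceed $p^*$, so Theorem~\ref{thm:main} leaves room for gains by drivers who arrive at a good moment. The equilibrium condition limits such gains. If the peak were very attractive, drivers would stop accepting cheap trips and wait for it.

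\begin{theorem}\label{thm:each}
Assume that $F$ is regular. In every stable price cycle,
\[
u(t)<\min\{v_\kappa,\ u_\kappa+c_dT/2\}\qquad\text{for all }t .
\]
In particular, $u(t)<u^*$ for all $t$ if $c_dT\le2(u^*-u_\kappa)$, or if
\begin{equation}\label{eq:dense2}
v^*-v_\kappa\ge(1+\alpha)\,c\,\eta(n^*).
\end{equation}
\end{theorem}

Condition \eqref{eq:dense2} says that $v_\kappa\le u^*$. It strengthens \eqref{eq:dense} by the factor $1+\alpha$, and in return every driver loses in every stable cycle.

The bound $v_\kappa$ is the best one that depends only on $D$, $\lambda_d$ and $\kappa$, as long as $v_\kappa>0$ and $\kappa\lambda_d<\lambda_r$. To see this, let $\tau\to0$ and $\ell_+\to\infty$ with $\kappa$ fixed. Then $K(n_\kappa)\to0$ by \eqref{eq:gap}, so $p_\kappa$ and $u_\kappa$ both tend to $v_\kappa$, and Theorem~\ref{thm:main}(b) applies.

\begin{excont}
In the uniform market, $v_\kappa=0.6$ and $u^*=0.7325$. In any stable cycle, every driver thus expects to lose more than $0.1325$. Appendix~\ref{app:example} gives a sparse variant of this market in which some drivers gain, even though the total payoff falls.
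\end{excont}

The proof uses the following consequence of stability, which is proved in Appendix~\ref{app:wait}. Let $W\triangleq c_dN/\lambda_d$, the cost of waiting for a dispatch in a steady pool of size $N$.

\begin{lemma}\label{lem:wait}
For any $F$, every stable price cycle satisfies $u(t)\le\plo+W(t)$ for all $t$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
The bound $u_\kappa+c_dT/2$ follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:identity}. It remains to prove $u<v_\kappa$. Since $u$ increases in the offline phase, we need only consider $t\in[t_1,t_2)$, where $g\ge0$. If $p(t)\le v_\kappa$, then $u(t)\le y(t)<v_\kappa$. This settles the case $\kappa\lambda_d=\lambda_r$, so assume $\kappa\lambda_d<\lambda_r$.

Take $\phi$ from Lemma~\ref{lem:support} at $v_\kappa$, and set
\[
M\triangleq\kappa\lambda_d(v_\kappa-\phi)>0,\qquad P\triangleq p-\phi,\qquad U\triangleq u-\phi,\qquad a\triangleq\plo-\phi .
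\]
Since $y\le p\le x$, Lemmas~\ref{lem:support} and~\ref{lem:wait} show that throughout the online phase
\begin{equation}\label{eq:three}
qP\le M,\qquad 0\le g\le P-U,\qquad U-a\le W .
\end{equation}
Let $Q(t)\triangleq\int_t^{t_2}q$ be the number of trips left in the phase, and let $r(t)\triangleq Q(t)/(t_2-t)$ be their average rate. By Lemma~\ref{lem:shape}(c), $r>0$. We claim that
\[
\Psi(t)\triangleq Q(t)U(t)-M(t_2-t)<0\qquad\text{for all }t\in[t_1,t_2).
\]

By \eqref{eq:three}, $M-qU\ge qg$. By \eqref{eq:dyn}, $Q-N=\lambda_d(t_2-t)-N(t_2)\le\lambda_d(t_2-t)$. Together with \eqref{eq:u}, these give
\begin{equation}\label{eq:psi}
\dot\Psi=M-qU+Q\Big(c_d-\frac{qg}N\Big)\ \ge\ c_dQ-qg\,\frac{Q-N}N\ \ge\ \frac{\lambda_d(t_2-t)}N\,(rW-qg).
\end{equation}

Consider a time $t<t_2$ at which $\Psi\ge0$, so that $P\ge U\ge M/r>0$. We check that $U^2>aP$. This is clear if $a\le0$. If $a>0$, then over $[t,t_2]$ the shifted price falls linearly from $P=P(t)$ to $a$. The first inequality in \eqref{eq:three} and the Cauchy--Schwarz inequality give
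\[
r\le\frac M{P-a}\int_a^P\frac{\dd s}s<M\left(\frac1{P-a}\int_a^P\frac{\dd s}{s^2}\right)^{1/2}=\frac M{\sqrt{aP}},
\]
so again $U^2>aP$. Using \eqref{eq:three} and $M\le rU$, we obtain
\[
qg\le\frac MP(P-U)\le r\Big(U-\frac{U^2}P\Big)<r(U-a)\le rW .
\]
By \eqref{eq:psi}, $\dot\Psi>0$ at every time $t<t_2$ at which $\Psi\ge0$. If such a time existed, $\Psi$ would increase strictly from then on, contradicting $\Psi(t_2)=0$. This proves the claim, which says that $U<M/r$.

Finally, suppose $p(t)>v_\kappa$. Then $q\le\kappa\lambda_d$ on $[t_1,t]$, so \eqref{eq:clear} gives $r(t)\ge\kappa\lambda_d$. Therefore $U(t)<M/(\kappa\lambda_d)=v_\kappa-\phi$, as required.
\end{proof}

\section{Beyond Threshold Strategies}\label{sec:general}

Drivers might try other schemes, such as keeping part of the pool offline or logging off at irregular times. The platform might also use a different pricing rule. For regular values, none of this raises the long-run payoff rate above its SOSS value $\lambda_du^*$.

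\begin{theorem}\label{thm:general}
Assume that $F$ is regular, and take $\phi$ from Lemma~\ref{lem:support} at $v^*$. Consider any measurable paths $p(\cdot)$ and $0\le n(\cdot)\le N(\cdot)$ obeying \eqref{eq:dyn}. For every horizon $H\ge0$,
\[
\int_0^H\Big(q\big(p-c_d\eta(n)\big)-c_dN\Big)\dd t\le\lambda_du^*H+\max\left\{|\phi|N(0),\ \frac{\lambda_d(K(n^*)-\phi)^2}{2c_d}\right\},
\]
where the first term of the integrand is zero when $n=0$.
\end{theorem}

The cumulative gain over the SOSS is thus bounded by a constant that does not depend on the horizon.

\begin{proof}
For $m\ge0$, let $e(m)\triangleq\min\{c\,\eta(m),K(n^*)\}$ and $E(m)\triangleq e(m)+c_dm/\lambda_d-K(n^*)$. Since $n^*$ minimizes $K$, we have $E\ge0$. Lemma~\ref{lem:support} gives $qx\le\lambda_dv^*-\phi\dot N$, which also holds when $n=0$ if we read $qx$ as zero. Moreover, $c\,\eta(n)\ge e(N)$. The integrand is therefore at most
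\[
\lambda_dv^*-\phi\dot N-(\lambda_d-\dot N)e(N)-c_dN=\lambda_du^*-\lambda_dE(N)+(e(N)-\phi)\dot N .
\]
If $N(H)\le N(0)$, we drop the term $-\lambda_dE(N)$. The excess over $\lambda_du^*H$ is then at most $\int_{N(H)}^{N(0)}(\phi-e(m))\dd m\le|\phi|N(0)$. Otherwise, we use $\lambda_dE(N)\ge E(N)\dot N$ to bound the excess by
\[
\int_{N(0)}^{N(H)}\Big(K(n^*)-\phi-\frac{c_dm}{\lambda_d}\Big)\dd m\le\frac{\lambda_d(K(n^*)-\phi)^2}{2c_d}.\qedhere
\]
\end{proof}

\section{Discussion \& Concluding Remarks}

The two assumptions of YMW play different roles. Regularity alone guarantees that drivers lose in total, and for nonnegative values it is the weakest condition on $F$ that does so in all markets. Density matters for how the loss is shared. With regular values, all drivers lose in sufficiently dense markets, while in sparse ones a long cycle can favor some arrival times.

Several questions remain. We have not determined the exact density at which some drivers begin to gain, and we do not claim that the factor $1+\alpha$ in \eqref{eq:dense2} is optimal. Our results also rely on stationary arrivals, and on drivers remaining in the region until they are dispatched. If drivers could leave, withholding supply would reduce the number of trips as well as delay them, and the comparison with the SOSS could change.

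\appendix

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

We show that each of (i), (ii) and (iii) is equivalent to $g(t_2)\ge0$.

In the online phase, Lemma~\ref{lem:shape}(a) and \eqref{eq:slope} give
\[
\dot y=-\ell_-+c_d|\eta'(N)|(\lambda_d-q)\le-\ell_-+c_d<c_d .
\]
By \eqref{eq:u}, the derivative of $Sg$ is $S(\dot y-c_d)<0$. Hence (ii) holds if and only if $g(t_2)\ge0$.

Now consider a driver who, from time $t$ on, is online at time $s$ with probability $\sigma(s)$, where $\sigma$ is measurable. She is still waiting at time $s$ with probability $S_\sigma(s)=\exp(-\int_t^s\sigma\rho)$. If her expected wait $\int_t^\infty S_\sigma$ is infinite, her payoff is $-\infty$, because $y$ is bounded. Otherwise $S_\sigma(s)\to0$. By \eqref{eq:u},
\[
\frac{\mathrm d}{\mathrm ds}(S_\sigma u)=-S_\sigma(\sigma\rho y-c_d)-S_\sigma(1-\sigma)\rho g ,
\]
so her payoff equals
\[
\int_t^\infty S_\sigma(\sigma\rho y-c_d)\dd s=u(t)-\int_t^\infty S_\sigma(1-\sigma)\rho g\dd s .
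\]
If (ii) holds, this is at most $u(t)$, and the cycle is stable. If $g(t_2)<0$, then by Lemma~\ref{lem:shape}(c) we have $\rho g<0$ on an interval ending at $t_2$. Logging off during that interval is then strictly profitable. So (i) is also equivalent to $g(t_2)\ge0$.

Next, following a driver through one period gives
\[
u(t_2)=u(t_0)=-c_d(t_1-t_0)+\int_{t_1}^{t_2}S(\rho y-c_d)\dd t+S(t_2)u(t_2).
\]
Since $\int_{t_1}^{t_2}S\rho=1-S(t_2)>0$, the right side of \eqref{eq:test} minus its left side equals $(1-S(t_2))\,g(t_2)$. This proves the equivalence with (iii).

Finally, $0\le N(t)-N(t_2)\le\lambda_dT$, so \eqref{eq:slope} gives $y(t)-y(t_2)\le\bar p-\plo+c_dT$. Also $\rho\le\lambda_r/n^*$. Under \eqref{eq:short}, the integrand in \eqref{eq:test} is therefore nonpositive. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The function $f=1/D$ is continuous and nondecreasing on $\{D>0\}$, and is constant to the left of the support. As it is not convex, it must fail to be convex on the interior of the support. So there is an interval $[v_1,v_2]$ in that interior on which $f$ exceeds its chord somewhere. Let $s>0$ be the slope of the chord, and let $v_0\in(v_1,v_2)$ be the largest point at which the excess is maximal. Then
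\[
f(x)\le f(v_0)+s(x-v_0)\qquad\text{for }x\in[v_1,v_2],
\]
with strict inequality for $x>v_0$. Set $\lambda_d\triangleq D(v_0)$. This fixes $n^*$, and gives $p^*=v^*=v_0>0$. Multiplying the last inequality by $D(x)/s$ yields
\begin{equation}\label{eq:reverse}
D(x)(x-v^*)\ge\frac{\lambda_d-D(x)}{s\lambda_d}\qquad\text{for }x\in[v_1,v_2],
\end{equation}
again strictly for $x>v^*$.

Since $D$ is continuous and strictly decreasing on $[v_1,v_2]$, we can choose $\plo<v^*<b$ in this interval with
\[
\int_{\plo}^b(D(x)-\lambda_d)\dd x=0\qquad\text{and}\qquad b-\plo<\frac{c_dn^*}{2\lambda_r}.
\]
By \eqref{eq:reverse}, $\int_{\plo}^bD(x)(x-v^*)\dd x>0$. Choose $\bar p\in(v^*,b)$ so close to $b$ that
\[
\varepsilon\triangleq\frac{\int_{\plo}^{\bar p}D(x)(x-v^*)\dd x}{\int_{\plo}^{\bar p}D(x)\dd x}>0 .
\]
The mean of $D$ over $[\plo,\bar p]$ equals $\kappa\lambda_d$ for some $\kappa>1$. Put $\ell_-=(\kappa-1)\ell_+$, where $\ell_+$ will be large, and run the two phases from $N(t_0)=\nu(\plo)+\lambda_dT$. Since $c_r=0$, we have $q=D(p)$ in the online phase, so \eqref{eq:clear} holds and $N$ is periodic.

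We check that this trajectory follows the pricing policy. By \eqref{eq:nu}, $\nu$ is decreasing on $[\plo,\bar p]$ and converges uniformly to $n^*$ as $\ell_+\to\infty$. For large $\ell_+$ it is thus positive, and the price rises while $n=0$. In the online phase $N$ is concave and $N(t_1)>N(t_2)$. Hence $N(t)\ge N(t_2)>\nu(\plo)\ge\nu(p(t))$, and the price falls.

As $\ell_+\to\infty$, we have $T\to0$ and $N\to n^*$ uniformly. For large $\ell_+$, condition \eqref{eq:short} holds, so the cycle is stable. Moreover $\bar x=v^*+\varepsilon$. By Lemma~\ref{lem:identity},
\[
\min_tu(t)\ge v^*+\varepsilon-\avg{K(N)}-c_dT/2\ \longrightarrow\ u^*+\varepsilon .
\]
Any sufficiently large $\ell_+$ therefore gives the required cycle. \qed

\section{Proof of Lemma~\ref{lem:wait}}\label{app:wait}

Let $z\triangleq u-W$ and $b\triangleq y-2W$. We must show that $z\le\plo$. From \eqref{eq:dyn} and \eqref{eq:u},
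\begin{equation}\label{eq:z}
\dot z=\rho(W-g)=\rho(z-b).
\end{equation}
So $z$ is constant in the offline phase, and stability gives
\[
z(t_1)=z(t_2)<u(t_2)\le y(t_2)<\plo .
\]

We first show that $\max\{b,\plo\}$ is nonincreasing on $[t_1,t_2]$. Let $t'$ be the first time in this interval at which $q/\lambda_d-1\ge\ell_-/(2c_d)$, and let $t'=t_2$ if there is none. For $t<t'$,
\[
\dot b=-\ell_-+c_d\big(2-\lambda_d|\eta'(N)|\big)\big(q/\lambda_d-1\big)<0,
\]
because $2-\lambda_d|\eta'(N)|\in[1,2]$ by \eqref{eq:slope}. For $t>t'$, Lemma~\ref{lem:shape}(b) shows that the derivative of $p-2W$ is $-\ell_-+2c_d(q/\lambda_d-1)\ge0$. Hence on $[t',t_2]$,
\[
b<p-2W\le\plo-2W(t_2)<\plo .
\]
These two facts prove the monotonicity.

Suppose now that $z>\plo$ at some time. As $z(t_1)<\plo$, there is $s\in(t_1,t_2)$ with $z(s)>\plo$ and $\dot z(s)>0$. By \eqref{eq:z}, $z(s)>\beta\triangleq\max\{b(s),\plo\}$. On $[s,t_2]$ we have $b\le\beta$, so the derivative of $S(z-\beta)$ is $S\rho(\beta-b)\ge0$. It follows that $z(t_2)>\beta\ge\plo$, a contradiction. \qed

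\section{An Example in Which Some Drivers Gain}\label{app:example}

\begin{example}
Let $\lambda_d=1$, $\lambda_r=5$, $c_r=0$, $c_d=0.2$, $\alpha=1/2$ and $\ell_+=\ell_-=0.1$. We let $\tau\to\infty$, so that $n^*\to\infty$. Write $k=K(n^*)$ and take $V$ uniform on $[k,k+1]$. This distribution is regular, and $p^*=k+0.8$ and $u^*=0.8$.

Choose $\plo=k+0.3$, $\bar p=k+0.9$, $t_0=0$ and $N(0)=n^*+7$. Then $T=12$ and
\[
N(t)-n^*=\begin{cases}7+t&\text{for }0\le t\le6,\\ 13.25-(t-7)^2/4&\text{for }6\le t\le12.\end{cases}
\]
On $[\plo,\bar p]$, the switching curve lies between $n^*-0.25$ and $n^*+6.25$. For $n^*\ge75$, this is therefore a price cycle, and it is stable by \eqref{eq:short}.

Direct integration gives $\bar x=k+0.525$ and $\avg N=n^*+10.75$. Since $K'(n)=c_d(1-(n^*/n)^{3/2})$ and $N-n^*$ is bounded, $K(N)-k\to0$ uniformly. By Lemma~\ref{lem:identity}, $\bar u\to0.525$ and $u$ stays bounded. So $W-g=u-p+K(N)$ stays bounded, while $\rho\le5/n^*\to0$. By \eqref{eq:z}, the oscillation of $u-W$ over a period tends to zero. Consequently
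\[
u(7)\to0.525+0.2\,(13.25-10.75)=1.025>u^* .
\]
For large $\tau$, drivers who arrive near $t=7$ thus gain from the cycle, although drivers lose on average.
\end{example}

\end{document}
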